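\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\Ph}{\widehat{P}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[The Schr\"odinger problem with fixed marginals]{The Monge-Kantorovich limit of the Schr\"odinger problem with fixed marginals, for general reversible diffusions}
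\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
L\'eonard proved that the Schr\"odinger problem converges to the Monge-Kantorovich problem, provided that the reference processes satisfy a large deviation principle and that the final marginal is allowed to move. We remove both provisos for slowed-down reversible diffusions, with no assumption of curvature, dimension or local compactness. Our hypothesis is a uniform form of irreducibility, which holds as soon as there is a positive heat kernel or a spectral gap. For fixed absolutely continuous marginals, either the Schr\"odinger problem is infinite at every noise level, or it $\Gamma$-converges to the quadratic transport problem of the intrinsic distance. Plain irreducibility is not sufficient. However, for every conservative reversible diffusion it suffices to move the final marginal by a vanishing amount in total variation. The proofs rest on an inequality which compares weighted norms of a diffusion semigroup at two different times.
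\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article studies when optimal transport between two given distributions is the small noise limit of Schr\"odinger's problem between \emph{the same} two distributions. The main result is Theorem \ref{main}. It is complemented by Theorems \ref{moving} and \ref{dynamic}.

Let $\XX$ be a Polish space and $\Pi(\mu_0,\mu_1)$ the set of couplings of two probability measures on $\XX$. Given a cost $c$, the Monge-Kantorovich problem is
\begin{equation}\label{MK}
\int c\,d\pi\to\min;\qquad \pi\in\Pi(\mu_0,\mu_1).\tag{MK}
\end{equation}
Given Markov kernels $p_\e$, put $R_\e^{\mu_0}(dxdy)=\mu_0(dx)p_\e(x,dy)$. The Schr\"odinger problem with final marginal $\nu$ is
\begin{equation}\label{SL}
\e H(\pi|R_\e^{\mu_0})\to\min;\qquad \pi\in\Pi(\mu_0,\nu).
\end{equation}
The main theorem of L\'eonard \cite[Thm 3.3]{Leo12} assumes that $c$ is lower semicontinuous and that, for every $x$, the measures $p_\e(x,\cdot)$ satisfy a large deviation principle (LDP) whose rate function $c(x,\cdot)$ has compact sublevel sets. It concludes that \emph{there exist} measures $\mu_1^\e$, converging narrowly to $\mu_1$, such that the values of \eqref{SL} with $\nu=\mu_1^\e$ tend to that of \eqref{MK} and the limit points of the minimizers are optimal plans.

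The measures $\mu_1^\e$ come from an abstract recovery sequence, and nothing is asserted about $\nu=\mu_1$. For lattice random walks this cannot be helped, as is observed in \cite{Leo12}. We consider instead the class which contains Schr\"odinger's own example: $p_\e$ is the transition kernel at time $\e$ of a reversible diffusion.

\subsection*{An informal account of the argument}
For Brownian motion, the value of the Schr\"odinger problem is equal, up to entropy terms which depend only on the marginals, to
\begin{equation}\label{BB}
S_\e=\inf\int_0^1\!\!\int\Big(\frac{|v_t|^2}2+\frac{\e^2}8|\nabla\log\rho_t|^2\Big)\rho_t\,dx\,dt,
\end{equation}
where $\partial_t\rho+\mathrm{div}(\rho v)=0$ and $\rho$ joins $\mu_0$ to $\mu_1$, see \cite{CGP16,GLR17}. One usually passes to the limit by smoothing an optimal curve or plan. This requires a curvature bound or small time heat kernel estimates.

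From \eqref{BB} we keep only the hint that $S_\e$ increases with $\e$. We prove a dual form of this fact for every reversible diffusion: a pair of potentials which is admissible at the noise level $\e$ is admissible at every level $t\ge\e$. One can then let $\e$ tend to zero in the potentials while $t$ stays fixed. The limiting pair is admissible for all $t>0$. Since it no longer depends on the noise, the small time asymptotics of the probability of going from one \emph{fixed} set to another show that it satisfies Kantorovich's constraint. These asymptotics are known for all reversible diffusions \cite{HR03,AH05}.

\subsection*{Summary of the results}
The cost is $c=d^2/2$, where $d$ is the intrinsic distance of the diffusion, and the marginals are absolutely continuous with respect to the reversing measure. No LDP is assumed.
\begin{itemize}
\item Under the irreducibility condition (U) of Section \ref{sec-results}, the Schr\"odinger problem with fixed marginals $\Gamma$-converges to \eqref{MK} as soon as it is finite for one value of $\e$ (Theorem \ref{main}). This finiteness is clearly necessary when \eqref{MK} is finite.
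\item Condition (U) cannot be replaced by irreducibility, even if the LDP of \cite{Leo12} holds and the densities are bounded (Proposition \ref{counter}).
\item For every conservative reversible diffusion, the conclusion of \cite[Thm 3.3]{Leo12} holds with $\mu_1^\e\to\mu_1$ in total variation (Theorem \ref{moving}).
\item The fixed marginal theorem has a version for random paths (Theorem \ref{dynamic}).
\end{itemize}
References with jumps and singular marginals, which \cite{Leo12} allows, are outside our scope.

\subsection*{Literature}
The zero noise limit goes back to Mikami \cite{Mik04}. The wish to avoid perturbing the marginal is expressed by Backhoff-Veraguas, Lacker and Tangpi \cite{BLT20}, who work with controlled Brownian motion. The convergence results with fixed marginals that we know of are mainly of two kinds.

In the first kind, the reference measure has a density $e^{-c/\e}$ with respect to a product measure, with $c$ continuous, or is close to this form. See Carlier, Duval, Peyr\'e and Schmitzer \cite{CDPS17}, Bernton, Ghosal and Nutz \cite{BGN22}, and Nutz and Wiesel \cite{NW22}. Sub-Riemannian manifolds and metric graphs, where heat kernel estimates are available, were recently treated in \cite{AEG26} and \cite{KP26}.

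The second kind relies on flatness or on a lower curvature bound. See Erbar, Maas and Renger \cite{EMR15}, Baradat and Monsaingeon \cite{BM20}, and Gigli and Tamanini \cite{GT21} for $\mathsf{RCD}^*(K,N)$ spaces. Monsaingeon, Tamanini and Vorotnikov \cite{MTV23} prove the $\Gamma$-convergence of a metric analogue of \eqref{BB} when the entropy has a gradient flow in the EVI sense, which is again a curvature condition. Gigli, Tamanini and Trevisan \cite{GTT} verify the LDP on proper $\mathsf{RCD}(K,\infty)$ spaces and apply \cite{Leo12}, so that their final marginal moves. The last two papers are the closest to ours.

Our main external tool is the integrated Varadhan formula of Hino and Ram\'\i rez \cite{HR03} and Ariyoshi and Hino \cite{AH05}, see also \cite{ERS07}. The idea of taking weak limits of logarithmic transforms of the semigroup comes from \cite{HR03}. The dependence of the entropic cost on $\e$ is studied under curvature bounds by Conforti and Tamanini \cite{CT21}. Condition (U) is a local version of the uniform positivity improving property of Kusuoka and Aida, see \cite{Aid98}. We truncate potentials in the manner of Schachermayer and Teichmann \cite{ST09}. The use of an ergodic system in our counterexample is inspired by Ambrosio and Pratelli \cite{AP03}.

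We do not address the selection of a limit when \eqref{MK} has several solutions. On this question see Nutz and Zhong \cite{NZ26} and the counterexample of Gw\'o\'zd\'z \cite{Gwo26}.

\subsection*{Organization of the paper}
Section \ref{sec-problems} sets up the two problems and Section \ref{sec-results} states the results. Section \ref{sec-examples} contains examples and the counterexample. The results are proved in Section \ref{sec-proofs}, using a semigroup inequality which is established independently in Section \ref{sec-ineq}. The Appendix states what we use from the theory of Dirichlet forms.

\subsection*{Notation}
Probability measures carry the narrow topology. The marginals of a measure $\pi$ on $\XX^2$ are $\pi_0$ and $\pi_1$, and $\|\cdot\|_{TV}$ is the total variation norm. We write $\mu(\varphi)=\int\varphi\,d\mu$ and $(\varphi\oplus\psi)(x,y)=\varphi(x)+\psi(y)$. The function $\varphi^A$ equals $\varphi$ on $A$ and $-\infty$ elsewhere. A \emph{step function} is a function $G=\sum_{i,j}G_{ij}\1_{A_i\times A_j}$, where $(A_i)$ is a finite Borel partition of $\XX$.

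The relative entropy is $H(\pi|Q)=\int\log(d\pi/dQ)\,d\pi$ if $\pi\ll Q$, and $+\infty$ otherwise. For a finite measure $Q$ it is strictly convex with compact sublevel sets. If it is finite and $F$ is nonnegative or $\pi$-integrable, then
\begin{equation}\label{entineq}
\int F\,d\pi\le H(\pi|Q)+\log\int e^F\,dQ .
\end{equation}

\section{The two problems for a reversible diffusion}\label{sec-problems}

\subsection*{The reference process}
Let $m$ be a $\sigma$-finite Borel measure on $\XX$. A \emph{reversible diffusion} is the Markov process $Y$ associated with a quasi-regular, strongly local, symmetric Dirichlet form $(\EE,\DD)$ on $L^2(m)$. Its paths are continuous up to its lifetime $\zeta$. We denote its generator by $L$, so that $\EE(u,v)=-\langle Lu,v\rangle$, its semigroup by $T_t$ and its transition kernel by $p_t$. It is \emph{conservative} if $T_t1=1$. For Brownian motion, $\EE(u,u)=\frac12\int|\nabla u|^2$. The measure
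\[
R_t(dxdy)=m(dx)p_t(x,dy)
\]
is symmetric, with marginals at most $m$. It may be singular with respect to $m\otimes m$.

We fix two probability measures $\mu_i=\rho_im$, $i=0,1$, with finite Borel densities. We put $D_i=\{\rho_i>0\}$ and $\Pi=\Pi(\mu_0,\mu_1)$. The set $\Pi$ is compact.

\subsection*{The Monge-Kantorovich problem}
Let $\LL$ be the class of bounded functions ``with $|\nabla f|\le1$'', as defined in the Appendix. Local convergence in $m$-measure is separable and metrizable. We choose a sequence $(\ell_i)$ of bounded Borel functions which is dense in $\LL$ for this convergence, and put
\[
d_n(x,y)=\max_{i\le n}|\ell_i(x)-\ell_i(y)|,\qquad d=\sup_nd_n,\qquad c_n=d_n^2/2,\qquad c=d^2/2 .
\]
This is the \emph{intrinsic distance}. It may be infinite, or vanish off the diagonal. Each $f\in\LL$ is an almost everywhere limit of functions $\ell_i$, hence $|f(x)-f(y)|\le d(x,y)$ for $x,y$ outside a null set. It follows that
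\[
\CC(\pi)=\int c\,d\pi\quad(\pi\in\Pi),\qquad S_0=\inf_\Pi\CC=\inf\eqref{MK}
\]
do not depend on the choice of $(\ell_i)$. For sets of positive measure, let
\[
\sd(A,B)=\sup_{f\in\LL}\Big(\essinf_Bf-\esssup_Af\Big)\in[0,\infty].
\]
Applying the previous observation to a maximizing sequence, we find a null set $Z$, depending on $A$ and $B$, such that
\begin{equation}\label{setpoint}
\sd(A,B)\le d(x,y),\qquad x\in A\setminus Z,\ y\in B\setminus Z .
\end{equation}

\subsection*{The Schr\"odinger problem}
We use the time-symmetric normalization
\[
Q_\e(dxdy)=\sqrt{\rho_0(x)\rho_1(y)}\,R_\e(dxdy).
\]
Its mass is $\langle\sqrt{\rho_0},T_\e\sqrt{\rho_1}\rangle\le1$. The Schr\"odinger problem is
\begin{equation}\label{Se}
\CC_\e(\pi):=\e H(\pi|Q_\e)\to\min;\qquad\pi\in\Pi,\tag{S$^\e$}
\end{equation}
and $S_\e\in[0,\infty]$ is its value. If $S_\e<\infty$, it has a unique solution $\pih^\e$.

We say that the marginals have \emph{finite entropy} if $\log\rho_i\in L^1(\mu_i)$ for $i=0,1$. In that case, with $h_i=\mu_i(\log\rho_i)$, every $\pi\in\Pi$ satisfies
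\begin{equation}\label{normal}
\e H(\pi|R^{\mu_0}_\e)=\CC_\e(\pi)+\tfrac\e2(h_1-h_0),\qquad
\e H(\pi|R_\e)=\CC_\e(\pi)+\tfrac\e2(h_0+h_1).
\end{equation}
Thus \eqref{Se} is the problem \eqref{SL} with $\nu=\mu_1$, up to a constant of order $\e$.

We shall need the classical dual formula: for a finite measure $Q\ne0$ on $\XX^2$,
\begin{equation}\label{classical}
\inf_{\pi\in\Pi}H(\pi|Q)=\sup_{\alpha,\beta\in C_b(\XX)}\Big\{\mu_0(\alpha)+\mu_1(\beta)-\log\int e^{\alpha\oplus\beta}dQ\Big\}.
\end{equation}
Indeed, as a function of $(\mu_0,\mu_1)$ the left side is convex with compact sublevel sets, and its convex conjugate is $\log\int e^{\alpha\oplus\beta}dQ$. The Fenchel-Moreau theorem applies.

\section{Statement of the main results}\label{sec-results}

\subsection*{Static version}
The first result needs no assumption.

\begin{proposition}\label{mono}
For every reversible diffusion and all $0<s\le t$,
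\[
S_0\le S_s\le S_t\le (t/s)^2S_s .
\]
In particular, $S_\e$ is finite either for all $\e>0$ or for none.
\end{proposition}

Our irreducibility condition is the following.
\begin{itemize}
\item[(U)] For every set $E$ of finite measure and every $\delta>0$, there exist $t,\eta>0$ such that $R_t(A\times B)\ge\eta$ for all $A,B\subset E$ with $m(A),m(B)\ge\delta$.
\end{itemize}
It is qualitative and says nothing about small times, since $t$ may be arbitrarily large.

\begin{theorem}\label{main}
Consider a reversible diffusion which satisfies {\rm(U)}, and marginals $\mu_0,\mu_1\ll m$ such that $S_\e<\infty$ for some $\e>0$.
\begin{enumerate}
\item As $\e\to0$, $\CC_\e$ $\Gamma$-converges to $\CC$ on $\Pi(\mu_0,\mu_1)$. That is, $\liminf\CC_{\e_k}(\pi^k)\ge\CC(\pi)$ whenever $\e_k\to0$ and $\pi^k\to\pi$ in $\Pi$, and each $\pi\in\Pi$ is the limit of a family $\pi^\e\in\Pi$ with $\CC_\e(\pi^\e)\to\CC(\pi)$.
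\item The value $S_\e$ decreases to $\inf\eqref{MK}$ as $\e\downarrow0$.
\item Every limit point of $\pih^\e$ solves \eqref{MK}. If \eqref{MK} has only one solution, then $\pih^\e$ converges to it.
\end{enumerate}
\end{theorem}

By \eqref{normal}, for marginals of finite entropy this gives the conclusion of \cite[Thm 3.3]{Leo12} with $\mu_1^\e=\mu_1$. Some condition such as (U) is needed.

\begin{proposition}\label{counter}
There exist an irreducible conservative reversible diffusion with $m(\XX)<\infty$, which satisfies the LDP assumption of \cite[Thm 3.3]{Leo12}, and marginals with bounded densities, such that
\[
S_0\le 9/2\qquad\text{and}\qquad 49/2\le S_\e<\infty\quad\text{for all }\e>0 .
\]
\end{proposition}

Without (U), a perturbation which is small in total variation restores the convergence.

\begin{theorem}\label{moving}
For every conservative reversible diffusion and all $\mu_0,\mu_1\ll m$, there exist probability measures $\mu_1^\e$ with $\|\mu_1^\e-\mu_1\|_{TV}\to0$ such that
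\[
\lim_{\e\to0}\ \inf_{\pi\in\Pi(\mu_0,\mu_1^\e)}\e H(\pi|R_\e^{\mu_0})=\inf\eqref{MK}\in[0,\infty].
\]
If the limit is finite, these problems have a unique solution for small $\e$. Along any sequence $\e_k\to0$ the solutions are relatively compact, and their limit points solve \eqref{MK}.
\end{theorem}

\subsection*{Dynamical version}
Let $\Omega=C([0,1],\XX)$. Let $\mathbf R_\e$ be the law of $(Y_{\e t})_{0\le t\le1}$ with initial measure $m$, restricted to $\{\zeta>\e\}$, and put $\QQ_\e=\sqrt{\rho_0(\omega_0)\rho_1(\omega_1)}\,\mathbf R_\e$. Write $P_{01}$ for the law of $(\omega_0,\omega_1)$ under $P$. By the chain rule for the entropy, the problem
\[
\e H(P|\QQ_\e)\to\min;\qquad P_{01}\in\Pi
\]
has value $S_\e$. When this is finite, its unique solution is $\Ph^\e=\frac{d\pih^\e}{dQ_\e}(\omega_0,\omega_1)\,\QQ_\e$. The action of a path is
\[
C(\omega)=\sup_{0=t_0<\dots<t_l=1}\ \sum_{j=1}^l\frac{c(\omega_{t_{j-1}},\omega_{t_j})}{t_j-t_{j-1}},
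\]
and the dynamical transport problem is
\begin{equation}\label{MKdyn}
\int C\,dP\to\min;\qquad P_{01}\in\Pi.\tag{MK$_{\rm dyn}$}
\end{equation}

\begin{theorem}\label{dynamic}
Keep the assumptions of Theorem \ref{main} and suppose that the functions $\ell_i$ are continuous.
\begin{enumerate}
\item Every limit point $\Ph$ of $\Ph^\e$, as $\e\to0$, solves \eqref{MKdyn}, and $\Ph_{01}$ solves \eqref{MK}. Moreover, $\Ph$-almost every path satisfies $d(\omega_s,\omega_t)=|t-s|\,d(\omega_0,\omega_1)$ for all $s,t$.
\item If $d$ is a metric which induces the topology of $\XX$ and has compact closed balls, then $(\Ph^\e)_{\e\le1}$ is relatively compact.
\end{enumerate}
\end{theorem}

\section{Examples and a counterexample}\label{sec-examples}

\subsection*{Diffusions with a heat kernel}
Suppose that, for one $t>0$, $R_t$ has an almost everywhere positive density $q$ with respect to $m\otimes m$. For $A,B$ as in (U),
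\[
R_t(A\times B)\ge a\big(\delta^2-(m\otimes m)(E^2\cap\{q<a\})\big),
\]
which is positive for small $a>0$. So (U) holds. This covers every connected weighted Riemannian manifold, complete or not and with arbitrary curvature, where $d$ is the Riemannian distance. It also covers degenerate operators with measurable coefficients, as soon as they have a positive kernel. For marginals of finite entropy, the coupling $\mu_0\otimes\mu_1$ shows that $\int\log^-q\,d(\mu_0\otimes\mu_1)<\infty$, at this single time $t$, is sufficient for Theorem \ref{main} to apply.

\subsection*{Infinite-dimensional diffusions}
Suppose that $m$ is a probability measure and that
\[
\theta(t):=\sup_{|f|\le1}\|T_tf-m(f)\|_1\to0\qquad(t\to\infty).
\]
This holds under a spectral gap, or merely a weak Poincar\'e inequality \cite{RW01}. Then $R_t(A\times B)\ge m(A)m(B)-\theta(t)$, and (U) holds.

Take for instance the Ornstein-Uhlenbeck process on an infinite-dimensional Wiener space. The $\ell_i$ can be chosen cylindrical and continuous, $d$ is the Cameron-Martin distance, and \eqref{MK} is the problem of Feyel and \"Ust\"unel \cite{FU04}. Here $R_t\perp m\otimes m$ and $c=\infty$ almost everywhere for $m\otimes m$. For $t$ large enough, Borell's reverse hypercontractivity \cite{Bor82} states that
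\[
\int e^{\alpha\oplus\beta}dR_t\ge m(e^{\alpha/2})^2\,m(e^{\beta/2})^2
\]
for bounded $\alpha,\beta$. With \eqref{entineq} and \eqref{classical}, it gives $\inf_\Pi H(\cdot|R_t)\le2H(\mu_0|m)+2H(\mu_1|m)$. Hence Theorem \ref{main} applies on Wiener space to \emph{all} marginals of finite entropy.

\subsection*{A diffusion among random barriers}
\begin{proof}[Proof of Proposition \ref{counter}]
\emph{The process.} Let $\nu$ be the law of an i.i.d.\ sequence $\xi=(\xi_k)_{k\in\ZZ}$ of integers $\xi_k\ge10$ with infinite mean, and let $(\sigma\xi)_k=\xi_{k+1}$. Take a smooth even function $\chi$ with $\1_{[-1/4,1/4]}\le\chi\le\1_{[-1/2,1/2]}$, and put
\[
V_\xi(u)=\sum_k\xi_k\,\chi(u-10k),\qquad u\in\RR .
\]
Let $\XX$ be the space of pairs $(\xi,u)$ with the identification $(\xi,u+10)=(\sigma\xi,u)$. Let $m=e^{-V_\xi(u)}\nu(d\xi)du$ on the fundamental domain $-5\le u<5$, so that $m(\XX)\le10$. The process keeps $\xi$ fixed and follows $dU_t=dB_t-\frac12V_\xi'(U_t)dt$.

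It does not explode, because the scale function $\int e^{V_\xi}$ is unbounded in both directions. It is an $m$-symmetric diffusion, and its form is $\frac12\int(\partial_uf)^2dm$ on the functions which are $H^1_{\rm loc}$ on almost every line, with $f,\partial_uf\in L^2(m)$. Indeed, the process and this form have the same resolvent, since on each line the resolvent equation has only one bounded solution. The process is irreducible because $\sigma$ is ergodic.

From any starting point, the slowed-down process $U_{\e t}$ has a drift which is $O(\e)$ on bounded intervals. It is thus exponentially equivalent to $U_0+\sqrt\e B$. By Schilder's theorem and contraction, the LDP assumption of \cite{Leo12} holds, with half the squared distance along the lines as the cost.

\smallskip
\emph{The marginals.} Let $\mu_0=\nu\otimes\mathrm{Leb}_{[-2,-1]}$ and $\mu_1=\nu\otimes\mathrm{Leb}_{[1,2]}$. Their densities are indicator functions, so $Q_\e$ is a restriction of $R_\e$. The functions of $\LL$ satisfy $|\partial_uf|\le1$, and translation by $3$ gives $S_0\le9/2$.

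Now couple $(\xi,u)$ with $(\xi,v)$, where $\xi,u,v$ are independent and $u,v$ are uniform on $[-2,-1]$ and $[-9,-8]$. This plan belongs to $\Pi$. Since $V_\xi=0$ on $(-19/2,-1/2)$, the transition density from $u$ to $v$ is at least that of Brownian motion killed outside this interval. It is therefore bounded below, and $S_\e<\infty$.

\smallskip
\emph{The price of the barriers.} Let $\pi\in\Pi$ satisfy $H(\pi|Q_\e)<\infty$. Almost every $\xi$ is aperiodic. So $Q_\e$-almost every pair has a unique representation $((\xi,u),(\xi,v+10N))$ with $u\in[-2,-1]$, $v\in[1,2]$ and $N\in\ZZ$. The barriers between the two points are indexed by $K_N=\{0,\dots,N\}$ if $N\ge0$, and by $K_N=\{N+1,\dots,-1\}$ if $N<0$. This set has $|N+1|$ elements. Put $\Sigma=\sum_{k\in K_N}\xi_k$.

For $a<b$, the hitting time $\tau_b$ satisfies $\mathbb E_ae^{-\tau_b}=w(a)/w(b)$, where $w$ is a positive increasing solution of $(e^{-V_\xi}w')'=2e^{-V_\xi}w$. Integrating over $[10k-1,10k-\frac12]$, where $V_\xi=0$, we get $e^{-V_\xi}w'\ge w(10k-1)$ to the right of this interval. Hence $w(10k+1)\ge\frac12e^{\xi_k}w(10k-1)$. The same argument applies from right to left. So, given $(\xi,u)$, the probability that $U_\e\in[1,2]+10n$ is at most $e^\e\prod_{k\in K_n}2e^{-\xi_k}$. Therefore
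\[
\int e^{\Sigma/2}dQ_\e\le e^\e\sum_{n\in\ZZ}(2e^{-5})^{|n+1|}<\infty .
\]
By \eqref{entineq}, $\Sigma$ is $\pi$-integrable, and so is $N$.

\smallskip
\emph{The flux vanishes.} Let $q_n(\xi)=\pi(N=n\,|\,\xi)$ and $M_{ij}(\xi)=q_{j-i}(\sigma^i\xi)$. Under $\pi$, both $\xi$ and $\sigma^N\xi$ have law $\nu$. This means that all rows and columns of $M$ sum to one, almost surely. Put
\[
J^+=\sum_{i\le0\le j}M_{ij},\qquad J^-=\sum_{j<0<i}M_{ij},\qquad J=J^+-J^-=\sum_{i,j}M_{ij}(\1_{i\le0}-\1_{j<0}).
\]
The change of variables $\xi\mapsto\sigma^i\xi$ in each term gives
\[
\int\xi_0(J^++J^-)\,d\nu=\int\Sigma\,d\pi<\infty,\qquad\int J\,d\nu=\int(N+1)\,d\pi .
\]
Moreover $J\circ\sigma-J=\sum_jM_{1j}-\sum_iM_{i0}=0$, so $J$ is constant by ergodicity. Since $\xi_0|J|$ is integrable and $\xi_0$ is not, $J=0$. Thus $\int N\,d\pi=-1$, and the displacement $\Delta=v+10N-u$ has mean $-7$ under $\pi$.

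\smallskip
\emph{Conclusion.} We use the forward-backward argument of Lyons and Zheng \cite{LZ88}. Under the stationary law, let $\Delta=U_\e-U_0$ and $A=\frac12\int_0^\e V_\xi'(U_t)dt$. Then $A+\Delta$ is a centered Gaussian variable of variance $\e$, and so is $A-\Delta$ by time reversal. The Cauchy-Schwarz inequality gives $\int e^{\lambda\Delta}dR_\e\le10\,e^{\lambda^2\e/2}$. With $\lambda=-7/\e$ in \eqref{entineq}, we obtain $S_\e\ge49/2-\e\log10$. By Proposition \ref{mono}, $S_\e\ge49/2$ for all $\e$.
\end{proof}

\section{Proofs of the results of Section \ref{sec-results}}\label{sec-proofs}

\subsection*{Weighted norms and duality}
For a Borel function $F:\XX^2\to[-\infty,\infty)$ which is bounded above, define
\[
\Lambda_t(F)=t\log\sup\Big\{\int u(x)v(y)e^{F(x,y)/t}R_t(dxdy)\,;\ u,v\ge0,\ \|u\|_2,\|v\|_2\le1\Big\}.
\]
The following properties come directly from the definition, H\"older's inequality and Fatou's lemma.
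\begin{itemize}
\item[(L1)] $\Lambda_t$ is nondecreasing and convex, $\Lambda_t(0)\le0$, and $\Lambda_t(F+a)=\Lambda_t(F)+a$ for $a\in\RR$.
\item[(L2)] $\Lambda_t(\max_{i\le n}F_i)\le\max_{i\le n}\Lambda_t(F_i)+t\log n$.
\item[(L3)] If $F_k\to F$ $R_t$-a.e., then $\Lambda_t(F)\le\liminf\Lambda_t(F_k)$.
\item[(L4)] $t\log\int e^{F/t}dQ_t\le\Lambda_t(F)$.
\item[(L5)] If $F\ge a$ on $A\times B$ and $0<m(A),m(B)<\infty$, then
\[
a+t\log R_t(A\times B)\le\Lambda_t(F)+\tfrac t2\log\big(m(A)m(B)\big).
\]
\end{itemize}
Let $\varphi,\psi:\XX\to[-\infty,\infty)$ be bounded above. Then $\Lambda_t(\varphi\oplus\psi)=t\log\|e^{\psi/t}T_te^{\varphi/t}\|$, with the operator norm of $L^2(m)$. For $0<s\le t$ and $\theta=s/t$, Theorem \ref{ineq}, applied to $(s,t)$ and to $(t,s)$, gives
\begin{align}
\Lambda_t(\varphi\oplus\psi)&\le\Lambda_s(\varphi\oplus\psi),\label{M1}\\
\Lambda_s\big(\theta^2(\varphi\oplus\psi)\big)&\le\theta^2\Lambda_t(\varphi\oplus\psi).\label{M2}
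\end{align}

A \emph{pair of potentials} is a pair $(\varphi,\psi)\in L^1(\mu_0)\times L^1(\mu_1)$ of Borel functions which are bounded above, are finite on $D_0$ and $D_1$ respectively, and equal $-\infty$ elsewhere. For a step function $G$, put
\[
S_\e(G)=\inf_{\pi\in\Pi}\{\CC_\e(\pi)+\pi(G)\},\qquad S_0(G)=\inf_{\pi\in\Pi}\{\CC(\pi)+\pi(G)\}.
\]

\begin{lemma}\label{duality}
For $\e>0$, $S_\e(G)$ is the supremum of $\mu_0(\varphi)+\mu_1(\psi)$ over the pairs of potentials such that $\Lambda_\e(\varphi\oplus\psi-G)\le0$.
\end{lemma}

\begin{proof}
The supremum is at most $S_\e(G)$ by \eqref{entineq} and (L4). If $Q_\e=0$, the constraint is void and both sides are infinite. Otherwise, by \eqref{classical} for $e^{-G/\e}Q_\e$, the number $S_\e(G)$ is the supremum of $\mu_0(\alpha)+\mu_1(\beta)$ over the $\alpha,\beta\in C_b(\XX)$ such that
\[
\gamma=e^{(\alpha\oplus\beta-G)/\e}Q_\e
\]
is a probability measure. Its marginals have the form $\gamma_i=r_i\mu_i$. For $\delta>0$, define the pair of potentials
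\[
\varphi=\big(\alpha-\tfrac\e2\log(r_0+\delta)\big)^{D_0},\qquad\psi=\big(\beta-\tfrac\e2\log(r_1+\delta)\big)^{D_1}.
\]
By the Cauchy-Schwarz inequality in $L^2(\gamma)$,
\[
\int u(x)v(y)e^{(\varphi\oplus\psi-G)/\e}dR_\e
=\int\frac{u}{\sqrt{\rho_0(r_0+\delta)}}(x)\,\frac{v}{\sqrt{\rho_1(r_1+\delta)}}(y)\,d\gamma\le\|u\|_2\|v\|_2 .
\]
So the constraint is satisfied. By Jensen's inequality, $\mu_0(\varphi)+\mu_1(\psi)\ge\mu_0(\alpha)+\mu_1(\beta)-\e\log(1+\delta)$. Let $\delta\to0$.
\end{proof}

\subsection*{The lower bound}

\begin{lemma}\label{lower}\
\begin{enumerate}
\item If $m(E)<\infty$, then $\limsup_{\e\to0}\e\log\int_{E^2}e^{c_n/\e}dR_\e\le0$ for every $n$.
\item Let $\e_k\to0$ and $\pi^k\to\pi$, with $\pi^k_0=\mu_0$ and $\|\pi^k_1-\mu_1\|_{TV}\to0$. Let $\gamma^k$ be $Q_{\e_k}$ or $R_{\e_k}^{\mu_0}$. Then $\liminf\e_kH(\pi^k|\gamma^k)\ge\CC(\pi)$.
\end{enumerate}
\end{lemma}

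\begin{proof}
(1) Split $E$ into finitely many cells on which $\ell_1,\dots,\ell_n$ oscillate by at most $\delta$. For two cells $A,B$ of positive measure, we have $\sd(A,B)\ge(d_n-2\delta)^+$ on $A\times B$. Hence $c_n\le\sd(A,B)^2/2+2\delta\sup d_n$ there. By Theorem \ref{AH}, the upper limit is at most $2\delta\sup d_n$, and $\delta$ is arbitrary.

(2) Approximating $\1_A$ in $L^1(\mu_0)$ and $\1_B$ in $L^1(\mu_1)$ by continuous $[0,1]$-valued functions, we see that $\pi^k(A\times B)\to\pi(A\times B)$ for all Borel sets $A,B$. Let $E$ be a set of finite measure on which $\rho_0,\rho_1\le K$. The function $F=\1_{E^2}c_n$ is a uniform limit of step functions, so $\pi^k(F)\to\pi(F)$. By \eqref{entineq},
\[
\e_kH(\pi^k|\gamma^k)\ge\pi^k(F)-\e_k\log\Big(1+K\int_{E^2}e^{c_n/\e_k}dR_{\e_k}\Big).
\]
By (1), the lower limit is at least $\pi(F)$. Let $E\uparrow\XX$ and $n\to\infty$.
\end{proof}

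\begin{proof}[Proof of Proposition \ref{mono}]
Lemma \ref{duality} with $G=0$ turns \eqref{M1} into $S_s\le S_t$, and \eqref{M2} into $\theta^2S_t\le S_s$. If these values are finite, apply Lemma \ref{lower}(2) to a convergent sequence $\pih^{\e_k}$ with $\e_k\to0$. This gives $S_0\le\lim_{\e\to0}S_\e\le S_s$.
\end{proof}

\subsection*{The upper bound}
We start with uniformly bounded potentials, for which (U) is not needed.

\begin{lemma}\label{bounded}
Let $G$ be a step function and $\e_k\to0$. Let $\varphi_k,\psi_k$ be bounded above, with $|\varphi_k|\le M$ on $D_0$ and $|\psi_k|\le M$ on $D_1$. If $\limsup\Lambda_{\e_k}(\varphi_k\oplus\psi_k-G)\le0$, then
\[
\limsup_{k\to\infty}\big(\mu_0(\varphi_k)+\mu_1(\psi_k)\big)\le S_0(G).
\]
\end{lemma}

\begin{proof}
We may assume that $\varphi_k,\psi_k$ equal $-\infty$ off $D_0,D_1$, and that $\mu_0(\varphi_k)+\mu_1(\psi_k)$ converges. Write $G=\sum_{i,j\le n}G_{ij}\1_{A_i\times A_j}$. Then
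\[
\varphi_k\oplus\psi_k-G=\max_{i,j}\big(\varphi_k^{A_i}\oplus\psi_k^{A_j}-G_{ij}\big).
\]
Applying \eqref{M1} to each term, and then (L1) and (L2), we get for every fixed $t>0$
\[
\limsup_{k\to\infty}\Lambda_t(\varphi_k\oplus\psi_k-G)\le2t\log n .
\]
A subsequence of $(\varphi_k,\psi_k)$ converges weakly in $L^2(\mu_0)\times L^2(\mu_1)$ to a bounded pair $(\varphi,\psi)$, which we extend by $-\infty$ off $D_0,D_1$. By Mazur's lemma, convex combinations of terms with larger and larger indices converge to $(\varphi,\psi)$ $m$-almost everywhere. The marginals of $R_t$ are absolutely continuous, so (L1) and (L3) give
\begin{equation}\label{allt}
\Lambda_t(\varphi\oplus\psi-G)\le2t\log n\qquad\text{for all }t>0 .
\end{equation}

Let $E_l\uparrow\XX$ be sets of finite measure. For rational $a,b$ and indices $i,j,l$, consider
\[
A=\{\varphi>a\}\cap A_i\cap E_l,\qquad B=\{\psi>b\}\cap A_j\cap E_l .
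\]
If both sets have positive measure, then \eqref{allt} and (L5) give $a+b-G_{ij}+t\log R_t(A\times B)\le O(t)$. By Theorem \ref{AH},
\[
a+b-G_{ij}\le\sd(A,B)^2/2 .
\]
Discard those of these countably many sets which are null, and the null sets given by \eqref{setpoint} for the other pairs. Then $\varphi(x)+\psi(y)\le c(x,y)+G(x,y)$ for all $x,y$ outside one $m$-null set. This inequality holds almost everywhere for every $\pi\in\Pi$. Integrating it gives $\mu_0(\varphi)+\mu_1(\psi)\le S_0(G)$.
\end{proof}

The two assumptions of Theorem \ref{main} are used to truncate general potentials.

\begin{lemma}\label{upper}
Under the assumptions of Theorem \ref{main}, $\limsup_{\e\to0}S_\e(G)\le S_0(G)$ for every step function $G$.
\end{lemma}

\begin{proof}
Adding a constant, assume that $0\le G\le g$ for some number $g$. Let $\e_k\to0$, with $\e_k\le1$. By Proposition \ref{mono}, $S_{\e_k}(G)$ is finite and there is $\bar\pi\in\Pi$ with $H(\bar\pi|Q_1)<\infty$. Lemma \ref{duality} provides pairs of potentials such that $F_k=\varphi_k\oplus\psi_k$ satisfies
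\[
\Lambda_{\e_k}(F_k-G)\le0,\qquad\bar\pi(F_k)\ge S_{\e_k}(G)-1/k\ge-1 .
\]
Adding opposite constants to $\varphi_k$ and $\psi_k$, we arrange that $0$ is a median of $\varphi_k$ under $\mu_0$. By \eqref{M1},
\begin{equation}\label{larget}
\Lambda_t(F_k)\le g\qquad\text{for all }t\ge\e_k .
\end{equation}

\smallskip
\emph{Step 1: uniform integrability.} Let $w=\log(d\bar\pi/dQ_1)\in L^1(\bar\pi)$. By \eqref{larget} and (L4), $\int e^{F_k-g-w}d\bar\pi\le1$. So $(F_k-g-w)^+$ is bounded in $L^2(\bar\pi)$, and $(F_k^+)$ is uniformly integrable under $\bar\pi$. Since $\bar\pi(F_k)\ge-1$, we also have $\sup_k\bar\pi(|F_k|)<\infty$.

\smallskip
\emph{Step 2: tightness.} We claim that
\begin{equation}\label{tight}
\lim_{M\to\infty}\limsup_{k\to\infty}\big[\mu_0(|\varphi_k|>M)+\mu_1(|\psi_k|>M)\big]=0 .
\end{equation}
Fix $0<\delta<1/4$. Choose a set $E$ of finite measure on which $\rho_0,\rho_1$ are bounded, with $\mu_i(E^c)\le\delta/2$ for $i=0,1$. Suppose that $\mu_0(\varphi_k\ge a)\ge\delta$ and $\mu_1(\psi_k\ge b)\ge\delta$. The sets $A=E\cap\{\varphi_k\ge a\}$ and $B=E\cap\{\psi_k\ge b\}$ then have $m$-measure at least some $\delta'>0$ which depends only on $\delta$ and $E$. Let $t,\eta$ be given by (U) for $E$ and $\delta'$. If $\e_k\le t$, then \eqref{larget} and (L5) give $a+b\le g+t\log(m(E)/\eta)$. So there is $K>0$ such that, for all large $k$ and all $a,b$,
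\begin{equation}\label{K}
\mu_0(\varphi_k\ge a)\ge\delta\ \text{ and }\ \mu_1(\psi_k\ge b)\ge\delta\quad\Longrightarrow\quad a+b<K .
\end{equation}
By Step 1, there is $K'>0$ with $\bar\pi(|F_k|>K')\le\delta$ for all $k$.

Since $\mu_0(\varphi_k\ge0)\ge1/2$, \eqref{K} gives $\mu_1(\psi_k\ge K)<\delta$. Since $\mu_0(\varphi_k\le0)\ge1/2$, the coupling $\bar\pi$ shows that $\mu_1(\psi_k\ge-K')\ge1/2-\delta\ge\delta$. Then \eqref{K} gives $\mu_0(\varphi_k\ge K+K')<\delta$. Using $\bar\pi$ again, these two upper tail bounds yield
\[
\mu_0(\varphi_k\le-K-K')\le2\delta,\qquad\mu_1(\psi_k\le-K-2K')\le2\delta .
\]
This proves \eqref{tight}.

\smallskip
\emph{Step 3: truncation.} Let $\tau(z)=\max(-M,\min(z,M))$, and put $F_{k,M}=(\tau\circ\varphi_k)^{D_0}\oplus(\tau\circ\psi_k)^{D_1}$. The function $\tau$ is odd, nondecreasing and $1$-Lipschitz. So $\tau(a)+\tau(b)=\tau(a)-\tau(-b)$ lies between $0$ and $a+b$. Therefore
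\[
F_{k,M}-G\le\max(F_k-G,0),
\]
and, on $D_0\times D_1$,
\[
F_k-F_{k,M}\le F_k^+\,\1_{\{|\varphi_k(x)|>M\text{ or }|\psi_k(y)|>M\}} .
\]
By the first inequality and (L2), $\Lambda_{\e_k}(F_{k,M}-G)\le\e_k\log2$. Lemma \ref{bounded} gives $\limsup_k\bar\pi(F_{k,M})\le S_0(G)$. By the second inequality and Steps 1 and 2, $\limsup_k\bar\pi(F_k-F_{k,M})$ is bounded above by a quantity which tends to $0$ as $M\to\infty$. Hence $\limsup_k\bar\pi(F_k)\le S_0(G)$, which proves the lemma.
\end{proof}

Below we use Ky Fan's minimax theorem \cite{Fan53} in the following form. If a real function $\Phi(\gamma,\beta)$ is convex in $\gamma$ on a convex set, and affine and continuous in $\beta$ on a compact convex set, then $\inf_\gamma\max_\beta\Phi=\max_\beta\inf_\gamma\Phi$.

\begin{proof}[Proof of Theorem \ref{main}]
Item (2) follows from Proposition \ref{mono} and Lemma \ref{upper} with $G=0$. The lower bound in (1) is Lemma \ref{lower}(2). Together with (2) and the compactness of $\Pi$, it implies (3).

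It remains to build a recovery family for $\pi\in\Pi$, and we may assume that $\CC(\pi)<\infty$. Let $\mathcal P_n$ be the partition generated by the first $n$ sets of a countable base of $\XX$. Let $\mathcal G_n$ be the compact cube of the step functions on $\mathcal P_n$ with $|G|\le n$. By the minimax theorem on $\{\CC_\e<\infty\}\times\mathcal G_n$,
\[
\inf_{\gamma\in\Pi}\Big\{\CC_\e(\gamma)+n\sum_{A,B\in\mathcal P_n}|(\gamma-\pi)(A\times B)|\Big\}=\max_{G\in\mathcal G_n}\{S_\e(G)-\pi(G)\}.
\]
For each $G$, Lemma \ref{upper} gives $\limsup_\e S_\e(G)-\pi(G)\le\CC(\pi)$. The maps $G\mapsto S_\e(G)$ are $1$-Lipschitz for the uniform norm. Hence the upper limit of the maximum is also at most $\CC(\pi)$.

A diagonal choice now gives integers $n(\e)\to\infty$ and plans $\pi^\e\in\Pi$ such that
\[
\limsup_{\e\to0}\CC_\e(\pi^\e)\le\CC(\pi),\qquad\sum_{A,B\in\mathcal P_{n(\e)}}|(\pi^\e-\pi)(A\times B)|\to0 .
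\]
Every open subset $O$ of $\XX^2$ is an increasing union of finite unions of such rectangles. So $\liminf\pi^\e(O)\ge\pi(O)$, which means that $\pi^\e\to\pi$.
\end{proof}

\subsection*{Proofs of the remaining results}

\begin{proof}[Proof of Theorem \ref{moving}]
For $M>0$ and $0<\e\le1$, let
\[
V_\e^M=\inf\big\{\e H(\gamma|R^{\mu_0}_\e)+M\|\gamma_1-\mu_1\|_{TV}\,;\ \gamma_0=\mu_0\big\}.
\]
A plan $\gamma$ of finite entropy satisfies $\gamma_1\ll m$. The minimax theorem on the weak$^*$ compact ball of radius $M$ in $L^\infty(m)$ provides $\beta$, with $|\beta|\le M$, such that
\[
V_\e^M=\inf\big\{\e H(\gamma|R^{\mu_0}_\e)+\mu_1(\beta)-\gamma_1(\beta)\,;\ \gamma_0=\mu_0\big\}.
\]
Put $\alpha=-\e\log T_\e e^{\beta/\e}$. Since the diffusion is conservative, $|\alpha|\le M$. The plan $\gamma=e^{(\alpha\oplus\beta)/\e}R_\e^{\mu_0}$ has first marginal $\mu_0$, and it shows that $V^M_\e\le\mu_0(\alpha)+\mu_1(\beta)$.

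Write $\gamma_1=rm$, and let $A=\{\rho_0\ge\e\}$ and $B=\{r\le1/\e\}$. By the Cauchy-Schwarz inequality,
\[
\int_{A\times B}u(x)v(y)e^{(\alpha\oplus\beta)/\e}dR_\e=\int_{A\times B}\frac{u(x)}{\rho_0(x)}v(y)\,d\gamma\le\e^{-1}\|u\|_2\|v\|_2 .
\]
Let $\varphi=\alpha$ on $A$ and $\psi=\beta$ on $B$, and let both functions equal $-M$ elsewhere. Then $\varphi\oplus\psi\le\max(\alpha^A\oplus\beta^B,0)$, so $\Lambda_\e(\varphi\oplus\psi)\le\e\log(2/\e)$. As $\e\to0$, we have $\mu_0(A^c)\to0$. We also have $\mu_1(B^c)\to0$, because $m(B^c)\le\e$. Lemma \ref{bounded} therefore gives
\[
\limsup_{\e\to0}V^M_\e\le S_0\qquad\text{for every }M .
\]

If $S_0<\infty$, a diagonal choice with $M\to\infty$ gives plans $\gamma^\e$ with first marginal $\mu_0$ such that $\limsup\e H(\gamma^\e|R^{\mu_0}_\e)\le S_0$ and $\|\gamma^\e_1-\mu_1\|_{TV}\to0$. We take $\mu_1^\e=\gamma_1^\e$. If $S_0=\infty$, we take $\mu_1^\e=\mu_1$. In both cases, any sequence $\pi^k\in\Pi(\mu_0,\mu_1^{\e_k})$ with $\e_k\to0$ is tight. Lemma \ref{lower}(2) then gives the matching lower bound and the optimality of the limit points. Existence and uniqueness of the minimizers follow from the coercivity and strict convexity of the entropy.
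\end{proof}

For the dynamical theorem we need an estimate of Davies-Gaffney type. Such estimates are well known, see \cite{ERS07}. We deduce the required form from \eqref{M1}.

\begin{lemma}\label{davies}
If $\varphi,\psi$ are bounded above and $\varphi\oplus\psi\le c_n$, then $\Lambda_t(\varphi\oplus\psi)\le0$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $m(E)<\infty$ and $s\le t$. Denote by $z_s$ the mass of the symmetric measure $\1_{E^2}e^{c_n/s}R_s$, and by $r_s$ the density of its marginals. The set $E_s=E\cap\{r_s\le(1+z_s)/s\}$ satisfies $m(E\setminus E_s)\le s$. By \eqref{M1} and the Cauchy-Schwarz inequality,
\[
\Lambda_t(\varphi^{E_s}\oplus\psi^{E_s})\le\Lambda_s(\varphi^{E_s}\oplus\psi^{E_s})\le s\log\frac{1+z_s}s .
\]
The right side tends to $0$ with $s$, by Lemma \ref{lower}(1). Along $s=2^{-k}$, we have $\1_{E_s}\to\1_E$ almost everywhere. Apply (L3) along this sequence, and then again as $E\uparrow\XX$.
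\end{proof}

\begin{proof}[Proof of Theorem \ref{dynamic}]
(1) For a subdivision $\mathbf t=(t_0,\dots,t_l)$, let $C_{n,\mathbf t}$ be the sum in the definition of $C$, with $c_n$ in place of $c$. It is bounded and continuous on $\Omega$. Split $\XX$ into finitely many cells such that $c_n$ oscillates by at most $\delta$ on each product of two cells. Lemma \ref{davies} gives $\|\1_AT_r\1_B\|\le\exp(-\inf_{A\times B}c_n/r)$. For cells $A_0,\dots,A_l$, the Markov property and $\|\sqrt{\rho_i}\|_2=1$ give
\[
\QQ_\e\big(\omega_{t_j}\in A_j,\ 0\le j\le l\big)\le\prod_{j=1}^l\|\1_{A_{j-1}}T_{\e(t_j-t_{j-1})}\1_{A_j}\| .
\]
Summing over the cells, we get
\[
\limsup_{\e\to0}\e\log\int e^{C_{n,\mathbf t}/\e}d\QQ_\e\le\delta\sum_j(t_j-t_{j-1})^{-1},
\]
and $\delta$ is arbitrary. By \eqref{entineq} and Theorem \ref{main}(2), $\Ph(C_{n,\mathbf t})\le S_0$.

The functions $C_{n,\mathbf t}$ increase with $n$ and under refinement of $\mathbf t$, and their supremum is $C$. Since they are continuous, it follows that $\Ph(C)\le S_0$. But $C(\omega)\ge c(\omega_0,\omega_1)$, so every $P$ with $P_{01}\in\Pi$ satisfies $P(C)\ge\CC(P_{01})\ge S_0$. Hence $\Ph$ and $\Ph_{01}$ are optimal, and $C(\omega)=c(\omega_0,\omega_1)<\infty$ almost surely. For the subdivision $\{0,s,t,1\}$, this forces equality in the triangle and Cauchy-Schwarz inequalities. That is, $d(\omega_s,\omega_t)=|t-s|\,d(\omega_0,\omega_1)$.

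(2) Let $z\in\XX$ and $f=d_n(z,\cdot)$. We have $a(f(y)-f(x))-a^2/2\le c_n(x,y)$ for all $a\in\RR$. So Lemma \ref{davies} gives $\|e^{-\lambda f}T_re^{\lambda f}\|\le e^{\lambda^2r/2}$ for all $\lambda\in\RR$, whence
\[
\int e^{\lambda(f(\omega_t)-f(\omega_s))}d\QQ_\e\le e^{\lambda^2\e|t-s|/2}.
\]
By Fatou's lemma, this also holds for $f=d(z,\cdot)$. Let $W(z,K)$ be the event that, for some $j\ge0$, the increment of $d(z,\omega_t)$ over some dyadic interval of length $2^{-j}$ exceeds $K2^{-j/4}$ in absolute value. For $K\ge1$ and $\e\le1$,
\[
\QQ_\e(W(z,K))\le\sum_{j\ge0}2^{j+1}e^{-2^{j/2}K^2/(2\e)}\le b\,e^{-K^2/(4\e)},
\]
where $b$ is a numerical constant. By \eqref{entineq}, $\Ph^\e(W(z,K))\le4K^{-2}(S_1+\log(1+b))$.

Let $(z_i)_{i\ge1}$ be dense in $\XX$. Consider the paths which satisfy $d(z_1,\omega_0)\le K$ and lie in none of the sets $W(z_i,2^iK)$. Their $\Ph^\e$-probability tends to $1$ as $K\to\infty$, uniformly in $\e$. Along these paths, each $d(z_i,\omega_t)$ is $\frac14$-H\"older, with a constant which depends only on $i$ and $K$. So they stay in a compact ball. They are equicontinuous, because this ball has finite nets made of points $z_i$, and $d(x,y)\le|d(z_i,x)-d(z_i,y)|+2d(z_i,x)$. The theorems of Arzel\`a-Ascoli and Prokhorov conclude the proof.
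\end{proof}

\section{Weighted norms of a diffusion semigroup at two times}\label{sec-ineq}

This section does not depend on the preceding results. Functions act on $L^2(m)$ by multiplication. We fix $s,t>0$ and put $\theta=\min(s/t,t/s)$.

\begin{theorem}\label{ineq}
For every reversible diffusion and all bounded measurable $a,b\ge0$,
\[
\|b^\theta\,T_t\,a^\theta\|\le\|b\,T_s\,a\|^\theta .
\]
\end{theorem}

The proof combines the converse of Schur's test with the following lemma, which we prove by the method of heat flow monotonicity.

\begin{lemma}\label{three}
For $\delta>0$, nonnegative $f,g\in L^2(m)$ and $h\in L^2(m)\cap L^\infty(m)$,
\begin{equation}\label{eq-three}
\int(T_th)^2\Big(\frac{g+\delta}{T_sf+\delta}\Big)^\theta dm\le\int h^2\Big(\frac{T_sg+\delta}{f+\delta}\Big)^\theta dm .
\end{equation}
\end{lemma}

\begin{proof}
It is enough to treat bounded $f$ and $g$. One then removes the bound on $f$ by dominated convergence, and the bound on $g$ by monotone convergence. So assume that $|h|,f,g\le M$. Put $\kappa=s/t$ and, for $0\le r\le t$,
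\[
h_r=T_rh,\qquad f_r=T_{\kappa r}f,\qquad g_r=T_{\kappa(t-r)}g,\qquad I(r)=\int\Phi(h_r,f_r,g_r)\,dm,
\]
where $\Phi(z_1,z_2,z_3)=z_1^2(z_2+\delta)^{-\theta}(z_3+\delta)^\theta$. We must show that $I(t)\le I(0)$.

The function $\Phi$ is smooth near the box $[-M,M]\times[0,M]^2$, and it vanishes at the origin together with its gradient. The curve $(h_r,f_r,g_r)$ takes its values in this box. In $L^2(m)$, it is continuous on $[0,t]$ and differentiable on $(0,t)$. By Taylor's formula, $I$ is continuous on $[0,t]$ and, for $0<r<t$,
\[
I'(r)=-\EE(\Phi_1,h_r)-\kappa\,\EE(\Phi_2,f_r)+\kappa\,\EE(\Phi_3,g_r).
\]
Here the subscripts of $\Phi$ denote partial derivatives, evaluated at $(h_r,f_r,g_r)$.

Let $\lambda$ be the sum of the energy measures of $h_r,f_r,g_r$. The densities of their mutual energy measures with respect to $\lambda$ form, $\lambda$-almost everywhere, a nonnegative symmetric $3\times3$ matrix. It is the Gram matrix of three vectors of $\RR^3$, which we denote by $\nabla h_r,\nabla f_r,\nabla g_r$. In the chain rule \eqref{chain}, the two terms in $\Phi_{23}$ cancel, and we get $-2I'(r)=\int\Theta\,d\lambda$ with
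\begin{align*}
\Theta={}&\Phi_{11}|\nabla h_r|^2+(1+\kappa)\Phi_{12}\nabla h_r\cdot\nabla f_r+(1-\kappa)\Phi_{13}\nabla h_r\cdot\nabla g_r\\
&+\kappa\Phi_{22}|\nabla f_r|^2-\kappa\Phi_{33}|\nabla g_r|^2 .
\end{align*}
Using quasi-continuous versions, put
\[
W=\Big(\frac{g_r+\delta}{f_r+\delta}\Big)^\theta,\qquad \mathbf x=\nabla h_r,\qquad\mathbf y=\frac{h_r\nabla f_r}{f_r+\delta},\qquad\mathbf z=\frac{h_r\nabla g_r}{g_r+\delta}.
\]
Then
\begin{align*}
\Theta/W={}&2|\mathbf x|^2-2\theta(1+\kappa)\,\mathbf x\cdot\mathbf y+2\theta(1-\kappa)\,\mathbf x\cdot\mathbf z\\
&+\kappa\theta(1+\theta)|\mathbf y|^2+\kappa\theta(1-\theta)|\mathbf z|^2 .
\end{align*}
With $\mathbf p=\theta(\mathbf z-\mathbf y)/2$ and $\mathbf q=\theta(\mathbf z+\mathbf y)/2$, this becomes
\[
\Theta/W=2|\mathbf x+\mathbf p-\kappa\mathbf q|^2+2\Big(\frac\kappa\theta-1\Big)|\mathbf p|^2+2\kappa\Big(\frac1\theta-\kappa\Big)|\mathbf q|^2 .
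\]
It is nonnegative because $\theta\le\kappa$ and $\theta\le1/\kappa$. Hence $I'\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ineq}]
Let $K=bT_sa$. By homogeneity in $a$, it suffices to prove that $\|K\|<1$ implies $\|b^\theta T_ta^\theta\|\le1$. Take a strictly positive $w\in L^2(m)$. Since $K$ preserves positivity, the Neumann series gives $u,v\ge w$ in $L^2(m)$ with $u=w+K^*v$ and $v=w+Ku$. The functions $f=au$ and $g=bv$ satisfy
\[
f=aw+a^2T_sg,\qquad g=bw+b^2T_sf .
\]
Apply \eqref{eq-three} with $h=a^\theta k$, where $k\in L^2\cap L^\infty$, and let $\delta\to0$.

On the right, the integrand is at most $k^2\big((f+a^2\delta)/(f+\delta)\big)^\theta$. The ratio is bounded. It vanishes where $a=0$, and it tends to $1$ where $a>0$. On the left, $\liminf_{\delta\to0}(g+\delta)/(T_sf+\delta)\ge b^2$ almost everywhere. Dominated convergence and Fatou's lemma give
\[
\int b^{2\theta}\big(T_t(a^\theta k)\big)^2dm\le\int k^2dm .
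\]
Such functions $k$ are dense in $L^2(m)$, so the theorem follows.
\end{proof}

\appendix
\section{Dirichlet forms}

Let $(\EE,\DD)$ be a quasi-regular, strongly local, symmetric Dirichlet form on $L^2(m)$.

\subsection*{Energy measures}
See \cite[Section 3.2]{FOT11} and \cite[Sections 1.4 and 4.3]{CF12}. There is a symmetric bilinear map $\Gamma$ from $\DD\times\DD$ to the finite signed measures, with $\Gamma(u,u)\ge0$ and $\EE(u,v)=\frac12\Gamma(u,v)(\XX)$. These measures do not charge the sets of zero capacity. Let $u_1,\dots,u_n,v\in\DD\cap L^\infty$, and let $\Psi\in C^1(\RR^n)$ with $\Psi(0)=0$. Then $\Psi(u)\in\DD$ and, with quasi-continuous versions of the $u_i$,
\begin{equation}\label{chain}
\Gamma(\Psi(u),v)=\sum_i\partial_i\Psi(u)\,\Gamma(u_i,v).
\end{equation}

\subsection*{The integrated Varadhan formula}
We follow \cite{AH05}. Let $\DD_E$ be the set of the functions of $\DD$ which vanish almost everywhere off $E$. A \emph{nest} is an increasing sequence of measurable sets $(E_k)$ such that $\bigcup_k\DD_{E_k}$ is dense in $\DD$ and, for each $k$, some element of $\DD$ is at least $1$ on $E_k$. A bounded function $f$ belongs to $\LL$ if, for each $k$, it agrees almost everywhere on $E_k$ with some $f_k\in\DD\cap L^\infty$ such that
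\[
2\EE(f_kh,f_k)-\EE(f_k^2,h)\le\|h\|_1\qquad\text{for all }h\in\DD_{E_k}\cap L^\infty .
\]
This class, denoted by $\DD_0$ in \cite{AH05}, does not depend on the nest. On a Riemannian manifold the left side is $\int h|\nabla f|^2dm$, and $\LL$ consists of the bounded $1$-Lipschitz functions.

\begin{theorem}[Hino-Ram\'\i rez \cite{HR03}, Ariyoshi-Hino \cite{AH05}]\label{AH}
If $0<m(A),m(B)<\infty$, then
\[
\lim_{t\to0}t\log R_t(A\times B)=-\sd(A,B)^2/2 .
\]
\end{theorem}

\end{document}
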